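# Complete Local Causal Discovery at a Near-Optimal Radius with Cycles, Latent Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A local causal discovery method should return everything that global discovery finds at a target variable, while looking no farther from the target than necessary. We show that the recent LoCL algorithm for systems with cycles and latent variables can fail on both counts. In particular, its completeness theorem is false on a seven-vertex DAG. We then characterize how variables outside a region can affect the edge marks at its center, and reduce all possible continuations of the region to a short explicit list. This yields an algorithm that is sound and complete under cycles, latent variables and selection bias. On every instance it stops at radius at most max{5, ρ + 1}, where ρ is the smallest radius at which any correct method could stop. When selection bias is allowed, the bound is max{5, ρ + 2}.

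## 1 Introduction

Many causal questions concern a single variable T. Local discovery methods answer them by learning the Markov blanket of T, then the blankets of nearby variables, until a stopping rule is met (Wang et al., 2014; Xie et al., 2024). The stopping rule is the delicate part. An orientation at T may be forced by a distant collider, so stopping early loses information. Continuing for too long turns the method into a global one.

Li et al. (2026b) recently brought this approach to systems with feedback and latent confounding. Their algorithm, LoCL, expands every variable that may still be an ancestor of T. Their main result (Theorem 4) states that LoCL finds the same edges and marks at T as global FCI. It excludes selection bias and gives no bound on how far the search extends.

We ask how far a correct method has to look, and whether one algorithm can match that distance on every instance. Our contributions are as follows.

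- We show that LoCL is incomplete, even without cycles or latent variables (Proposition 1). It can also traverse the entire graph when radius 5 suffices (Example 1).
- We prove local–global consistency results for bidirected edges, arrowheads and tails (Theorems 1–3). They show that distant variables influence the marks at T only through parts of the local graph that receive no arrowhead.
- We give an algorithm that is sound and complete with cycles, latent variables and selection bias. Beyond an initial radius of 5, it is within one step of the optimal radius on every instance, or two steps when selection bias is allowed (Theorem 5).

## 2 Related Work

**Global causal discovery.** FCI (Spirtes et al., 1995), with the rules of Zhang (2008), finds all invariant marks of a maximal ancestral graph (MAG; Richardson & Spirtes, 2002). Mooij & Claassen (2020) used acyclification to extend this guarantee to cyclic systems without selection bias. Yao & Mooij (2025) introduced σ-MAGs, which cover both cycles and selection. Franquesa Monés et al. (2026) bound the number of conditional independence (CI) tests needed to learn a DAG. We study a different resource, distance from the target.

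**Local causal discovery.** MB-by-MB (Wang et al., 2014) expands blankets in a DAG until directed edges enclose the unoriented part around the target. Our analysis of root blocks develops this idea. Xie et al. (2024) allow latent variables, Li et al. (2026a) add selection bias, and Li et al. (2026b) allow cycles and latent variables. We use their results on blankets and on the soundness of marginal learning, but none of their completeness claims. To our knowledge, no earlier method in these settings has an instance-wise guarantee on its radius.

## 3 Background

Standard terminology and the published results we use are collected in Appendix A. An asterisk stands for any edge mark.

**Definition 1 (System).** A *system* is a finite directed graph, possibly cyclic, whose vertices are divided into observed, latent and selection variables **O**, **L** and **S**. The class 𝔖₀ consists of the systems with **S** = ∅, as in Li et al. (2026b). The class 𝔖₁ consists of all systems.

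We assume the σ-Markov and σ-faithfulness conditions: observed X and Y are independent given **Z** ⊆ **O** exactly when **Z** ∪ **S** σ-separates them. CI tests are answered by an oracle.

The σ-MAG of a system joins two observed variables when no observed set makes them independent. The mark at X on the edge to Y is a tail if X is an ancestor of {Y} ∪ **S**, and an arrowhead otherwise. Fix c ∈ {0, 1}. The global σ-PAG 𝒫 displays the marks shared by all systems in 𝔖_c that have the given CI relations, and circles elsewhere.

**Lemma 1.** *The CI relations of a system are those of a MAG, and 𝒫 is the ordinary partial ancestral graph (PAG) of that MAG.*

For c = 0 this is due to Mooij & Claassen (2020), and their argument also gives c = 1. A *MAG of* a PAG is a member of the equivalence class that the PAG represents.

**Definition 2 (Order and blocks).** In a PAG, a path V₀, …, V_m is *potentially anterior* if no edge V_iV_{i+1} has an arrowhead at V_i. Write A ⪯ B if such a path leads from A to B, and A ≺ B if in addition B ⋠ A. An edge is *plain* if it has no arrowhead. The connected components of the plain edges are *blocks*, and those of the bidirected edges are *districts*. A block is a *root* if none of its vertices receives an arrowhead.

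Let MB(X) be the Markov blanket of X. Put B₀ = {T}, and let B_{j+1} be the union of B_j with the blankets of its members. The *distance* of a vertex is the least j for which it lies in B_j.

**Definition 3 (Identification radius).** The *r-view* of a system consists of the blankets of the vertices in B_{r−1} and all CI relations among the variables in B_r. The *identification radius* ρ is the least r such that all systems in 𝔖_c with this r-view have the same σ-PAG edges and marks at T. These systems may have any number of variables outside B_r.

Blanket-expansion methods such as LoCL use the data only through blanket calls and tests among the variables found so far. If such a method is correct on 𝔖_c, it cannot stop before radius ρ, whatever its computing power.

**Problem Formulation.** Given T and c, recover the edges of 𝒫 at T, with both of their marks, from an r-view with r as close to ρ as possible.

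## 4 Theoretical Foundations

Throughout this section r ≥ 5 and W = B_r. Let 𝒬 be the PAG of the marginal distribution on W. A vertex is *inner* if it lies in B_{r−2}. The symbols ⪯ and ≺ refer to 𝒫 unless they carry the subscript 𝒬. We fix one run of Zhang's orientation rules that produces 𝒫, and "earlier" refers to that run.

### 4.1 Local–Global Consistency

The first lemma is the analogue for W of Theorems 1 and 3 of Li et al. (2026b).

**Lemma 2.** *Every edge of 𝒫 inside W is an edge of 𝒬, and each non-circle mark that 𝒬 has on it is also in 𝒫. A vertex of B_{r−1} has the same neighbors and the same blanket in the marginal as in the full system.*

We need results in the other direction, describing which marks of 𝒫 can be missing from 𝒬.

**Theorem 1 (Bidirected edges).** *Suppose that a district of 𝒫 contains an inner vertex or receives an arrowhead from one. Then all its bidirected edges are bidirected in 𝒬.*

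An edge of 𝒫 between A, B ∈ W is *hidden* if A ≺ B but the edge is plain in 𝒬. It *starts* at A and *ends* at B. Hidden edges are ordered by the time at which their arrowheads were placed.

**Theorem 2 (Arrowheads).** *Let A be inner.*

*(a) Every edge of 𝒫 at A is hidden or has the same arrowheads in 𝒬.*

*(b) If A ≺ B is hidden, then there is a vertex C for which one of the following holds:*

1. *C ≺ A is an earlier hidden edge, and C is not adjacent to B;*
2. *A ≺ C and C ≺ B are earlier hidden edges.*

Missing arrowheads can therefore be traced back to the boundary of W.

**Corollary 1.** *If a hidden edge starts at an inner vertex, then a hidden edge also ends there. A block of 𝒬 that contains a hidden edge contains a non-inner vertex. A non-root block of 𝒬 that meets B₁ contains no hidden edge.*

Tails are harder, because the rules that produce them use arbitrarily long paths and other tails. The next theorem confines this recursion to B₁.

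**Definition 4.** A MAG 𝒩 of 𝒬 *respects* a vertex V ∈ B₁ if:

- (i) whenever 𝒫 contains C ∗→ V, the MAG 𝒩 does not contain V → C; and
- (ii) 𝒩 contains every tail that 𝒫 has, at either end, on a plain edge at V.

**Theorem 3 (Tails).** *Let X → Z be an edge of 𝒫 with T ∈ {X, Z}. Suppose that a MAG 𝒩 of 𝒬 respects every V ∈ B₁ with X ⪯_𝒬 V. Then this edge has a tail at X in 𝒩.*

### 4.2 Limitations of Expanding Toward Ancestors

LoCL stops when all marks at T are determined, or when no unprocessed vertex has a potentially anterior path to T. However, a tail at T can depend on descendants of T outside its blanket.

**Proposition 1.** *Consider the fully observed DAG with edges*

T → Y_i, A → Y_i, Y_i → E (i = 1, 2), E → R,

*and an edge into Z from each of T, A, Y₁, Y₂ and R. Then 𝒫 contains T → Z, whereas LoCL returns T ∘→ Z.*

Thus the completeness claim in Theorem 4 of Li et al. (2026b) is false as stated. The soundness claim is unaffected. LoCL can also run for much longer than needed.

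**Example 1.** Take X₀ → X₁ → ⋯ → X_m = T, with an additional parent A_i → X_i for each i ≥ 1. The mark at A_m is a circle in 𝒫, so the marks at T are never all determined. LoCL consequently processes every vertex and reaches distance m. By Theorem 5, radius 5 suffices for every m.

### 4.3 Boundary Extensions

The next two lemmas show that conditions imposed at the boundary of W make a MAG respect the vertices near T.

**Lemma 3.** *Let K be a block of 𝒬 that meets B₁, and let 𝒩 be a MAG of 𝒬. If K is a root, assume that 𝒩 has no arrowhead at any non-inner vertex of K. Then 𝒩 respects K ∩ B₁, and it has a tail at the start of every hidden edge in K.*

Without selection bias, a condition at one boundary vertex is enough.

**Lemma 4.** *Let c = 0, and let K be a root block of 𝒬 with a non-inner vertex. Then K has a non-inner vertex V with the following property: every MAG of 𝒬 with no undirected edge and no arrowhead at V respects K ∩ B₁.*

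Such conditions can be enforced by attaching a few new variables. Let the *frontier* F consist of the non-inner vertices of those root blocks of 𝒬 that contain T or a neighbor of T. Canonical MAGs are defined in (F5) of Appendix A.

**Definition 5 (Extensions).** The *extensions* of 𝒬 are the following graphs.

- There is one *source extension* for each V ∈ F that lies on no undirected edge of 𝒬. Take a canonical MAG of 𝒬 in which V comes first in its circle component, and add two new vertices with E → V ← E′.
- If c = 1 and F ≠ ∅, there is also one *selection extension*. Take a canonical MAG of 𝒬 and make all edges inside root blocks undirected. Then place each V ∈ F on its own undirected four-cycle with three new vertices.

An extension *agrees* with 𝒬 if its PAG has the same marks as 𝒬 on the edges at T.

**Lemma 5.** *Every extension is the MAG of a system in 𝔖_c. It has the true CI relations on W and the true (r − 1 − c)-view.*

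Infinitely many systems share a given view. The next theorem shows that it is enough to examine these extensions, of which there are at most |W| + 1.

**Theorem 4 (Stopping criterion).**

*(a) If every extension agrees with 𝒬, then 𝒬 and 𝒫 have the same edges and marks at T.*

*(b) If some extension does not agree with 𝒬, then ρ ≥ r − c.*

## 5 Algorithm

**Algorithm 1: Local discovery by Boundary Extensions (LoBE)**

**Input:** target T, a CI oracle, and c ∈ {0, 1}.

For r = 5, 6, …:

1. Learn the blankets of B_{r−1}, and hence B_r.
2. Run FCI on B_r to obtain 𝒬.
3. Construct the extensions of 𝒬 and compute their PAGs.
4. If every extension agrees with 𝒬, return the edges of 𝒬 at T.

**Example 2.** Take A → X_m ← A′ and X_m → ⋯ → X₁ → T, with m ≥ 5. For r ≤ m, the graph 𝒬 is a path of circle edges. A source extension orients X₁ → T, so LoBE continues. At r = m + 1 the collider appears, 𝒬 contains X₁ → T, and the frontier is empty. Theorem 4(b) gives ρ ≥ m − c, so no fixed radius works for all systems.

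Call a path in the skeleton of 𝒫 *collider-free* if none of its vertices, including its endpoints, is the middle vertex of any unshielded collider of 𝒫. Let s be the largest distance reached by a collider-free path that begins at T or at a neighbor of T. Put s = 0 if there is no such path.

**Theorem 5 (Soundness, completeness and near-optimal radius).** *Let the system belong to 𝔖_c and satisfy the σ-Markov and σ-faithfulness conditions. Then LoBE returns exactly the edges of 𝒫 at T, with all their marks. Its final radius r satisfies*

**ρ ≤ r ≤ max{5, ρ + 1 + c}** and **r ≤ max{5, s + 3}.**

In particular, radius 5 suffices whenever T and each of its neighbors is the middle of an unshielded collider, regardless of the rest of the system.

**Complexity Analysis.** Let n = |**O**|, and suppose that every blanket encountered has fewer than b members. Then |B_j| ≤ b^j. With total conditioning (Pellet & Elisseeff, 2008), the blankets cost at most (n − 1)|B_{r−1}| tests. All other tests involve only B_r, so their number is bounded by a function of |B_r|. Steps 3 and 4 use no tests. For bounded b and ρ, LoBE therefore makes O(n) tests. In Example 1 it makes O(n) tests, while LoCL makes Θ(n²).

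## 6 Discussion and Conclusion

LoBE achieves the completeness claimed for LoCL, extends it to selection bias, and stops near the optimal radius on every instance.

The optimality concerns the radius only. LoBE runs FCI on a whole ball, which can require more tests than learning blankets one at a time. We have not shown that the initial radius 5 or the additive term 1 + c is best possible. All results assume exact CI information, and we report no experiments.

## References

- M. Franquesa Monés, J. Zhang, C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.
- Y. He, J. Jia, B. Yu. Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *JMLR* 16, 2015.
- Z. Li, H. Zhang, R. Wang, R. Cai, K. Zhang, F. Xie. Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866, 2026a.
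- Z. Li, F. Xie, H. Zhang, M. Chen, X. Guo, H. Zhang, S. Zhou. Local constraint-based causal discovery in the presence of cycles and latent variables. arXiv:2612.36205, 2026b.
- M. H. Maathuis, D. Colombo. A generalized back-door criterion. *Annals of Statistics* 43, 2015.
- J. M. Mooij, T. Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*, 2020.
- J.-P. Pellet, A. Elisseeff. Using Markov blankets for causal structure learning. *JMLR* 9, 2008.
- T. Richardson, P. Spirtes. Ancestral graph Markov models. *Annals of Statistics* 30, 2002.
- P. Spirtes, C. Meek, T. Richardson. Causal inference in the presence of latent variables and selection bias. *UAI*, 1995.
- P. Spirtes, T. Richardson. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *Sixth International Workshop on AI and Statistics*, 1996.
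- C. Wang, Y. Zhou, Q. Zhao, Z. Geng. Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. *Computational Statistics & Data Analysis* 77, 2014.
- F. Xie, Z. Li, P. Wu, Y. Zeng, C. Liu, Z. Geng. Local causal structure learning in the presence of latent variables. *ICML*, 2024.
- B. Yao, J. M. Mooij. σ-maximal ancestral graphs. *UAI*, 2025.
- J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172, 2008.

## A Background and Notation

### A.1 Graphical Definitions and Published Results

In a MAG, X is *anterior* to Y if X = Y or some path from X to Y has a tail at the first vertex of each edge. The mark at X on an edge XY is a tail exactly when X is anterior to Y. A vertex that receives an arrowhead lies on no undirected edge.

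A path is *uncovered* if all its consecutive triples are unshielded. A path U, V₁, …, V_k, V, Y with k ≥ 1 is *discriminating* for V if U is not adjacent to Y and each V_i is both a collider on the path and a parent of Y.

**(F1) Marginals** (Richardson & Spirtes, 2002). For a MAG ℳ and a vertex set W, there is a MAG ℳ_W that encodes exactly the separations of ℳ within W. An edge XY of ℳ_W has a tail at X exactly when X is anterior to Y in ℳ. Every MAG arises from a DAG with latent and selection variables. No selection variable is needed if the MAG has no undirected edge.

**(F2) Equivalence** (Spirtes & Richardson, 1996). Two MAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders, and every path that is discriminating in both gives the discriminated vertex the same collider status.

**(F3) Blankets** (Li et al., 2026b, Lemmas 2 and 3). In a MAG, MB(X) is the set of vertices joined to X by a path whose interior vertices are all colliders. Every non-neighbor of X is separated from X by a subset of MB(X).

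**(F4) Orientation rules** (Zhang, 2008). Starting from the skeleton with all marks circles, the following rules produce the PAG. A potentially directed (p.d.) path is a potentially anterior path with no tail at the second vertex of any edge.

- **R0.** Orient the unshielded colliders.
- **R1.** If C ∗→ A ∘−∗ B and C, B are non-adjacent, orient A → B.
- **R2.** If A → C ∗→ B or A ∗→ C → B, and A ∗−∘ B, orient A ∗→ B.
- **R3.** If U ∗→ B ←∗ U′, U ∗−∘ A ∘−∗ U′, U and U′ are non-adjacent, and A ∗−∘ B, orient A ∗→ B.
- **R4.** If U, V₁, …, V_k, V, Y is discriminating for V and V ∘−∗ Y, orient V → Y when V is a non-collider. Otherwise orient V_k ↔ V ↔ Y.
- **R5.** Make a cycle of circle edges undirected if all its consecutive triples are unshielded.
- **R6.** If C − V ∘−∗ Y, put a tail at V on VY.
- **R7.** If C −∘ V ∘−∗ Y and C, Y are non-adjacent, put a tail at V on VY.
- **R8.** If V → U → Y or V −∘ U → Y, and V ∘→ Y, orient V → Y.
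- **R9.** If V ∘→ Y and there is an uncovered p.d. path V, V₁, …, Y with V₁ distinct from and not adjacent to Y, orient V → Y.
- **R10.** If V ∘→ Y and two uncovered p.d. paths lead from V to parents of Y, with distinct non-adjacent second vertices, orient V → Y.

Rules R0–R4 alone place all the arrowheads. Our fixed run applies R0 and then exhausts R1–R4 before using the other rules. Tails on plain edges come only from R5–R7.

**(F5) Structure of PAGs** (Zhang, 2008, Lemma A.1, Lemma 4.1 and Theorem 2). If A ∗→ B ∘−∗ C in a PAG, then A ∗→ C. If moreover A → B, the edge AC is not bidirected.

The ∘−∘ edges form a chordal graph, whose components are the *circle components*. Turn every ∘→ and −∘ edge into →, and orient the circle components acyclically without unshielded colliders. The result is a MAG of the PAG, which we call *canonical*. By chordality, any chosen vertex can come first in each circle component. It is then the only source within that component.

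**(F6) No selection bias** (Zhang, 2008; Mooij & Claassen, 2020, Theorem 1). Suppose that an equivalence class contains a MAG without undirected edges. Then R5–R7 never apply, and both values of each circle occur in MAGs without undirected edges.

### A.2 Elementary Consequences

We call the following observation *propagation*. Suppose that C, V, Y is a non-collider triple of a MAG. If C ∗→ V, then V → Y. If C − V, then VY has a tail at V.

Every triple on an uncovered potentially anterior path is a non-collider. Hence, in any MAG of the PAG, once an edge of such a path has a forward arrowhead, all later edges are directed forward.

The next lemma is essentially known; see, for example, Maathuis & Colombo (2015). We include a proof that allows undirected edges.

**Lemma 6.** *The following hold in every PAG.*

*(a) An edge AB has an arrowhead at B if and only if B ⋠ A. Consequently, the blocks are the equivalence classes of ⪯, and every edge inside a block is plain. Every potentially anterior path can be shortened to a chordless one.*

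*(b) If E ∗→ V and V′ is in the block of V, then E ∗→ V′. Moreover, E ↔ V′ if and only if E ↔ V. Plain edges in a non-root block have no tails.*

*(c) Let U ∗→ V₁ ↔ ⋯ ↔ V_k be a path avoiding Y, with U not adjacent to Y. If each V_i is adjacent to Y and V_i ⪯ Y, then V_i → Y for all i.*

*Proof.* (a) If there is no arrowhead at B, then B ⪯ A. For the converse, choose A ∗→ B and a potentially anterior path B = V₀, …, V_m = A with m minimal. Then m ≥ 2.

If every edge V_iV_{i+1} had a tail at V_i, then B would be anterior to A in every MAG, which is impossible. Let i be the first index at which this mark is a circle. If i = 0, then (F5) gives A ∗→ V₁, contradicting minimality. If i > 0, the preceding edges are directed, because B receives an arrowhead. Then (F5) gives an edge V_{i−1}V_{i+1} with no arrowhead at V_{i−1}, again contradicting minimality.

(b) The vertex V lies on no undirected edge in any MAG. A tail at V would therefore force an arrowhead at the other end, so each plain edge VV′ has a circle at V. Now apply (F5) repeatedly along the block. The statement about bidirected edges follows from (a).

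(c) The triple U, V₁, Y is an unshielded non-collider, so V₁ → Y by propagation. Inductively, U, V₁, …, V_i, Y is discriminating for V_i in every MAG. If V_i were a collider on it in one MAG, it would be one in all of them by (F2), contradicting V_i ⪯ Y. Propagation gives V_i → Y. ∎

## B Proofs of the Main Results

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* An acyclification replaces each strongly connected component by a complete DAG, and copies each edge entering the component to all its members. By Propositions 2 and 3 of Mooij & Claassen (2020):

- its d-separations are the original σ-separations;
- it creates no new ancestral relation; and
- each original ancestral relation holds in some acyclification.

Thus every mark of the σ-MAG of a system also occurs in the MAG of an acyclic system with the same CI relations and the same **S**. Acyclic systems belong to the class, so the invariant marks are those of the acyclic systems. Now use (F1), together with (F6) when c = 0. ∎

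*Proof of Lemma 2.* For every MAG ℳ of 𝒫, the marginal ℳ_W is a MAG of 𝒬. By (F1), each edge of ℳ inside W is an edge of ℳ_W with the same marks. This gives the first statement.

If X ∈ B_{r−1}, then MB(X) ⊆ W. By (F3), X gains no neighbors in the marginal. Its collider paths survive, and MB(X) still separates it from the rest of W. Its blanket is therefore unchanged. ∎

We use two consequences without further comment. An unshielded triple of 𝒫 inside B_{r−1} is unshielded in 𝒬 and has the same collider status there. A potentially anterior path of 𝒫 inside W is potentially anterior in 𝒬.

### B.2 Proof of Theorem 1

Let Δ be the district. By (F3), every vertex that sends an arrowhead into Δ lies in B_{r−1}.

Suppose that the theorem fails. Among the arrowheads on bidirected edges of Δ that are missing from 𝒬, choose the earliest. Say it is at B on A ↔ B, so that B ⪯_𝒬 A. Consider the rule that placed it. This is neither R1 nor the non-collider case of R4, since these produce directed edges.

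**R0 or R3.** All vertices involved lie in B_{r−1}. For R0, the unshielded collider appears in 𝒬. For R3, every MAG of 𝒬 has U ∗→ B ←∗ U′, with A anterior to U or U′. So B is not anterior to A. In both cases the arrowhead is in 𝒬, a contradiction.

**R2 with A → C ∗→ B.** The edge CB is bidirected in 𝒫, since otherwise A ⪯ B. Its arrowhead at B is earlier, so it is in 𝒬. This contradicts B ⪯_𝒬 A ⪯_𝒬 C.

**R2 with A ∗→ C → B.** For the same reason, A ↔ C in 𝒫, and the arrowhead at C is in 𝒬. This contradicts C ⪯_𝒬 B ⪯_𝒬 A.

**The collider case of R4.** Let the path be U, V₁, …, V_k, V, Y. By the choice of the earliest missing arrowhead, 𝒬 contains V₁ ↔ ⋯ ↔ V_k ←∗ V. Also, V_i ⪯_𝒬 Y for all i. We first show that Y ∗→ V in 𝒬.

Suppose that U ∗→ V₁ in 𝒬. By Lemma 6(c), the path is discriminating in every MAG of 𝒬. The vertex V is a collider on it in ℳ_W, for any MAG ℳ of 𝒫. By (F2), it is a collider in every MAG of 𝒬.

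Suppose instead that the arrowhead at V₁ is missing. It is earlier, so UV₁ is not bidirected in 𝒫. Hence U ≺ V₁, and the edge is plain in 𝒬. There are two cases.

- If k ≥ 2, Lemma 6(b) gives U ↔ V₂ in 𝒬. Apply the preceding paragraph to the path with V₁ removed.
- If k = 1, Lemma 6(b) shows that U and V are adjacent. We have V ⋠ U, since otherwise V ⪯ V₁. So U ∗→ V ←∗ Y is an unshielded collider of 𝒫, and hence of 𝒬.

Thus V ⋠_𝒬 Y. Since V_k ⪯_𝒬 Y, it follows that V ⋠_𝒬 V_k. Since V_k ⋠_𝒬 V, it also follows that Y ⋠_𝒬 V. By Lemma 6(a), 𝒬 contains V_k ↔ V ↔ Y, a contradiction. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Part (a) follows from Lemma 2 and Theorem 1.

For (b), consider the rule that placed the arrowhead at B. Every vertex that sends an arrowhead to B lies in MB(A) ∪ {A} ⊆ B_{r−1}. As in B.2, R0 and R3 would place the arrowhead in 𝒬 as well. The collider case of R4 produces bidirected edges. Two cases remain.

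**R1.** There is an earlier arrowhead C ∗→ A, with C not adjacent to B. If this arrowhead were in 𝒬, Lemma 6(b) would make C adjacent to B. So C ≺ A is hidden, by (a).

**R2 or the non-collider case of R4.** There are earlier arrowheads A ∗→ C ∗→ B, and at least one of these two edges is directed in 𝒫. By Theorem 1, if either edge is bidirected in 𝒫, it is bidirected in 𝒬.

Suppose that AC is not plain in 𝒬. By (a), C ⋠_𝒬 A, and hence C ⋠_𝒬 B. So B ↔ C in 𝒫, and therefore in 𝒬. The directed edge must then be A → C. This gives B ⪯_𝒬 A ⪯_𝒬 C, a contradiction.

Thus A, B and C lie in one block of 𝒬, and both edges are hidden. ∎

*Proof of Corollary 1.* The earliest hidden edge starting at an inner vertex must satisfy alternative 1 of Theorem 2(b). This proves the first statement. Since ≺ is acyclic, following hidden edges backward eventually reaches a non-inner vertex. This proves the second.

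Finally, suppose that V ∈ B₁ lies in a non-root block of 𝒬. By Lemma 6(b), some neighbor of V is adjacent to the entire block. By Lemma 2, the block lies in B₃ ⊆ B_{r−2}, so it contains no hidden edge. ∎

### B.4 Proof of Theorem 3

We use three sets.

- Π is the set of neighbors V of Z with V ≺ Z.
- Π\* is the set of vertices reachable from X by a potentially anterior path of 𝒫 inside Π.
- Γ is the set of vertices anterior to Z in 𝒩.

Since T ∈ {X, Z}, (F3) gives Π ∪ {Z} ⊆ B₁. By hypothesis, 𝒩 respects Π\*. We must show that X ∈ Γ.

**Claim 1.** *Suppose that 𝒫 contains a path U ∗→ V₁ ↔ ⋯ ↔ V_k ←∗ V avoiding Y, with U not adjacent to Y. Suppose that each of V₁, …, V_k, V is adjacent to Y and is ⪯ Y. If V ∈ Π\*, and either V_k ∈ Π\* or V_k ↔ V in 𝒫, then V is anterior to Y in 𝒩.*

*Proof.* All these vertices lie in B₂, and Theorem 1 applies to the district of V_k.

Suppose first that k ≥ 2 or V_k ↔ V. In the latter case, write V_{k+1} = V and regard it as the last vertex of the bidirected segment. If the arrowhead at V₁ on UV₁ is missing from 𝒬, this edge is not bidirected in 𝒫, so it is plain in 𝒬. Then U ↔ V₂ in 𝒬 by Lemma 6(b), and we remove V₁ from the path. In either case, Lemma 6(c) gives V_i → Y in 𝒬 for all remaining i. This proves the claim when V_k ↔ V.

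Now let V_k ∈ Π\*, and suppose that V is not anterior to Y in 𝒩. The vertex V_k is anterior to Y in 𝒩. For k ≥ 2 we have just shown this. For k = 1 it follows from Definition 4(i) and propagation at the unshielded non-collider U, V₁, Y.

Hence the edge VV_k has an arrowhead at V in 𝒩. By Definition 4(i), it is bidirected. When k = 1, this excludes undirected edges at V₁, so U ∗→ V₁ → Y in 𝒩.

The path, followed by Y, is therefore discriminating for V in 𝒩, and V is a collider on it. It is also discriminating in ℳ_W for every MAG ℳ of 𝒫. By (F2), Y ∗→ V in every such ℳ. This contradicts V ⪯ Y. ∎

**Claim 2.** *Let V ∈ Π\*, and let V = V₀, V₁, …, V_j, Z be an uncovered potentially anterior path of 𝒫 with V₁ not adjacent to Z. Then V ∈ Γ.*

*Proof.* Truncate the path so that V_j is the first vertex after V that is adjacent to Z. Suppose that V ∉ Γ. Then Z ∗→ V in 𝒩, and propagation gives V → V₁ in 𝒩. By Definition 4(ii), 𝒫 has no tail at V₁ on this edge.

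Some canonical MAG ℳ of 𝒫 therefore contains V → V₁. In ℳ the whole path is directed, and V → Z.

Suppose that V is adjacent to V_j. Choose a chord V_aV_b of the path V₀, …, V_j with b − a minimal. Then b − a ≥ 3, and V_a → V_b ← V_{b−1} is an unshielded collider. By propagation, V_{j−1} ∗→ V_j → Z in 𝒫. Hence V ≺ V_j and V_j ∈ Π\*. Claim 1, applied to V_{j−1} ∗→ V_j ←∗ V with Y = Z, gives V ∈ Γ.

Suppose that V is not adjacent to V_j. Those of V₀, …, V_j that lie in W form a directed path from V to V_j in ℳ_W. Indeed, no subset of W blocks a directed path whose interior lies outside W. Take a shortest directed path from V to V_j among these vertices. It is chordless. By Lemma 2, it has an interior vertex, and none of its interior vertices is adjacent to Z.

Together with Z, this path forms a chordless cycle of length at least four in ℳ_W, whose only collider is Z. In 𝒩, propagation from Z ∗→ V gives V → ⋯ → V_j → Z, a contradiction. ∎

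**Claim 3.** *Let V₀, …, V_m be an uncovered potentially anterior path of 𝒫 with V₀ ∈ Π\*. Suppose that V_m is adjacent to some Y ∈ Π ∪ {Z} with V_m ≺ Y. Then either the path lies in Π\*, or it has an initial segment that lies in Π\* and ends in Γ.*

*Proof.* Suppose that the path leaves Π, and let V_{i+1} be its first vertex outside Π. Since V_{i+1} ≺ Z, this vertex is not adjacent to Z. We show that V_i ∈ Γ.

If a later vertex is adjacent to Z, let V_j be the first one and apply Claim 2 to V_i, …, V_j, Z.

Otherwise Y ≠ Z. Let l ≥ i + 1 be the first index with V_l adjacent to Y. If l = i + 1 and V_i is adjacent to Y, then Y ∈ Π\*, and Claim 1 applies to the path V_{i+1} ∗→ Y ←∗ V_i and the vertex Z. In the remaining case V_i, …, V_l, Y, Z is uncovered, and Claim 2 applies. ∎

We now prove the following statement by induction on the time at which the tail was placed:

> If V ∈ Π\*, Y ∈ (Π\* ∪ {Z}) ∩ Γ, and 𝒫 has a tail at V on VY, then V ∈ Γ.

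Taking V = X and Y = Z proves the theorem.

**R1, R5, R6, R7.** The tail is present in 𝒩. For R1, use Definition 4(i) and propagation. For R5, use Definition 4(ii). For R6 and R7, apply Definition 4(ii) to the plain edge CV and then use propagation.

**R4.** If V_k ↔ V or V_k ∈ Π\*, apply Claim 1. Otherwise Claim 3, applied to the path V, V_k, gives V ∈ Γ.

**R8.** By Claim 3 for the path V, U, either V ∈ Γ or U ∈ Π\*. In the latter case, induction gives first U ∈ Γ and then V ∈ Γ.

**R9.** If Y = Z, apply Claim 2. Otherwise let the path be V, V₁, …, V_m, Y. Since V ≺ Y, the path has an arrowhead in 𝒫, so V_m ≺ Y by propagation.

Suppose that V ∉ Γ. Then Y ∗→ V → V₁ in 𝒩, and propagation directs the path in 𝒩 for as long as it stays in Π\*. By Claim 3, this directed path reaches Y or another vertex of Γ. This is a contradiction.

**R10.** Suppose that V ∉ Γ. Then V receives an arrowhead from Y in 𝒩. It is also a non-collider between the second vertices of the two paths. So one of the paths begins with a directed edge out of V in 𝒩, and remains directed while it stays in Π\*.

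If this path leaves Π\*, it first reaches Γ, by Claim 3. If it stays in Π\*, its endpoint has an earlier tail toward Y and lies in Γ by induction. Both cases give V ∈ Γ, a contradiction. ∎

### B.5 Proof of Proposition 1

Every MAG of 𝒫 contains the unshielded colliders T ∗→ Y_i ←∗ A. Propagation along T, Y_i, E, R, Z gives Y_i → E → R → Z. The triple Y₁, T, Y₂ is an unshielded non-collider, so T → Y_i for at least one i. Thus T is an ancestor of Z in every MAG, and 𝒫 contains T → Z.

The blanket of T is {A, Y₁, Y₂, R, Z}. The marginal MAG on T and its blanket is obtained by deleting E and adding Y₁ → R ← Y₂. In this MAG, Z is a sink adjacent to every other vertex.

Make all edges at Z bidirected. This changes no separation. In both graphs, conditioning on Z connects every pair, and otherwise every path through Z is blocked. Adding E as an isolated vertex gives the MAG of a second system, with the same blanket of T and the same CI relations on T and its blanket. In this system T is not an ancestor of Z.

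The first iteration of LoCL is identical on the two systems and places only sound marks. It therefore leaves a circle at T on TZ. It finds arrowheads at Y₁, Y₂ and Z, from their unshielded colliders with A. No other vertex then has a potentially anterior path to T, so LoCL stops with T ∘→ Z. ∎

### B.6 Proofs of Lemmas 3–5

By Theorem 2(a), Definition 4(i) needs to be checked only on hidden edges.

*Proof of Lemma 3.* Suppose that K is not a root. It has no hidden edge, by Corollary 1. Each vertex of K ∩ B₁ receives an arrowhead in 𝒬, and hence in 𝒫. By Lemma 6(b), condition (ii) is vacuous.

Now let K be a root. We show by induction that each hidden edge A ≺ B in K has a tail at A in 𝒩. For non-inner A, this is the hypothesis. For inner A, use Theorem 2(b). In alternative 1, the edge CA has a tail at C in 𝒩, and propagation gives the tail at A. In alternative 2, A is anterior to C and C is anterior to B. This also proves (i).

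For (ii), we show by induction that 𝒩 contains every tail that 𝒫 has on a plain edge at a vertex A ∈ K ∩ B_{r−1}. Again we may assume that A is inner.

For R6 and R7, the premise is a plain edge CA with C ∈ K ∩ B_{r−1}. The tails used in the premise are in 𝒩 by induction, and propagation gives the conclusion.

For R5, suppose that an edge of the cycle has an arrowhead at A in 𝒩. It propagates around the cycle through the inner vertices. It must either reach a non-inner vertex of K or go all the way around. The first contradicts the hypothesis, and the second contradicts ancestrality. ∎

*Proof of Lemma 4.* Condition (ii) is vacuous by (F6). Choose a canonical MAG ℳ of 𝒫 in which each block begins with a vertex of largest distance. Fix a topological order of ℳ, and let V be the first vertex of K in this order.

**V is not inner.** Suppose that it is. By Theorem 1, V lies on no bidirected edge of 𝒫, and hence on none of ℳ. Its edges inside K point away from it by the choice of V. Its other edges point away from it because K is a root.

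So V receives no arrowhead in ℳ. Its block K₀ in 𝒫 is therefore a root, and V is the first vertex of K₀. By the choice of ℳ, all vertices of K₀ are inner. No hidden edge ends in K₀, so none starts there, by Corollary 1. Hence every plain edge of 𝒬 at K₀ is plain in 𝒫. This gives K ⊆ K₀, although K has a non-inner vertex.

**V has the stated property.** Let 𝒩 be as in the lemma. Orient the edges of 𝒬 inside K in two ways. Let α follow the chosen order of ℳ, and let β follow a topological order of 𝒩 that begins with V.

Both orientations are acyclic and have V as a source. Neither has an unshielded collider, since that would be an unshielded collider of ℳ_W or of 𝒩 on plain edges of 𝒬. The orientation α directs every hidden edge from its start to its end. Call an edge *disputed* if α and β differ on it.

Suppose that (i) fails at B ∈ K ∩ B₁. Then a hidden edge ending at B is disputed. Let H be the component of B in the graph of disputed edges.

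By Theorem 2(b), a disputed hidden edge that starts at an inner vertex shares a vertex with an earlier disputed hidden edge. In alternative 1 this holds because β has no unshielded collider. In alternative 2 it holds because β is acyclic. Hence H contains a non-inner vertex.

We now show that H has a common neighbor. This step is close to the decomposition of rooted chordal graphs in He et al. (2015). We have V ∉ H, and a shortest path from V to H in K is directed in α. So some edge E → A with E ∉ H and A ∈ H belongs to both orientations.

Let AA′ be disputed. One orientation contains E → A ← A′, so E is adjacent to A′. The other contains E → A → A′, and hence E → A′. Since E ∉ H, the edge E → A′ belongs to both. Repeating the argument shows that E is adjacent to all of H.

As B ∈ B₁, Lemma 2 gives H ⊆ B₃ ⊆ B_{r−2}, a contradiction. ∎

*Proof of Lemma 5.* Consider a source extension. In the canonical MAG, V lies on no undirected or bidirected edge. Adding two parents of degree one therefore preserves ancestrality and maximality. It also preserves the separations within W. Among the vertices of W, only V and its parents have their blankets changed. If c = 0, then V has no parents in W and the extension has no undirected edges. If c = 1, the parents of V lie outside B_{r−3}, by Lemma 2.

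Consider the selection extension. In a canonical MAG, every edge leaving a root block is directed outward. Making the root blocks undirected therefore preserves ancestrality. It creates no new collider path and does not change the descendants of any vertex outside these blocks, so it preserves maximality.

The unshielded colliders are unchanged, since root blocks contain none. Suppose that a path is discriminating in both graphs and that its discriminated vertex changes status. This vertex was then a collider in a root block, so its predecessor on the path lies in the same block. But that predecessor cannot be a collider in the new graph. By (F2), the two MAGs are equivalent.

Attaching the four-cycles gives a MAG with the same separations within W. Among the vertices of W, only those of F have their blankets changed.

In all cases the blankets of B_{r−2−c} and the CI relations on W are the true ones. By (F1), the extension comes from a system in 𝔖_c. ∎

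### B.7 Proof of Theorem 4

**(b)** Declare all variables outside W latent. The resulting system has PAG 𝒬 and, by Lemma 2, the true r-view. By Lemma 5, a disagreeing extension gives a system with the same (r − 1 − c)-view and different marks at T. Hence ρ ≥ r − c.

**(a)** By Lemma 2, the adjacencies and non-circle marks of 𝒬 at T are correct. Let XZ be an edge at T with a circle at X in 𝒬, and let K be the block of X in 𝒬. Define a family 𝔉 of MAGs of 𝒬 as follows.

- If K ∩ F = ∅, take all MAGs of 𝒬.
- If K ∩ F ≠ ∅ and c = 0, use the source extension at the vertex V of Lemma 4. Take the marginals on W of all MAGs that are equivalent to it and have no undirected edges. Propagation from E ∗→ V shows that these marginals have no arrowhead at V.
- If K ∩ F ≠ ∅ and c = 1, take the marginals on W of all MAGs equivalent to the selection extension. The four-cycles are undirected in every such MAG, so these marginals have no arrowhead at F.

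The extensions agree with 𝒬. So the marks at T shared by all members of 𝔉 are exactly those of 𝒬, where the second case uses (F6).

Every vertex V with X ⪯_𝒬 V lies in K or in a non-root block. By Lemmas 3 and 4, all members of 𝔉 respect every such vertex in B₁.

**𝒫 has no tail at X.** Some member of 𝔉 has an arrowhead at X. A tail in 𝒫 would contradict Definition 4(ii) if the edge is plain in 𝒫, and Theorem 3 otherwise.

**𝒫 has no arrowhead at X.** Suppose that it has one. By Theorem 2(a), Z ≺ X is hidden. By Corollary 1, K is a root and meets F.

If c = 0, some member of 𝔉 contains X → Z, contradicting Definition 4(i).

Let c = 1. By Lemma 3, all members of 𝔉 have a tail at Z, so 𝒬 contains Z −∘ X. We will find a source extension that does not agree with 𝒬.

Let J be the set of vertices B ⪯ X that receive an arrowhead in 𝒫. It contains X. By Lemma 6(b), a potentially anterior path from a member of J to X stays in J.

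Suppose that all vertices of J are inner, and consider the earliest arrowhead placed at a vertex B ∈ J. Rules R2, R3 and the non-collider case of R4 require an earlier arrowhead at B. Rule R1 requires one at a parent of B, which would also lie in J. So the arrowhead comes from R0 or lies on a bidirected edge. By Lemma 2 or Theorem 1, it is in 𝒬. Since B ⪯_𝒬 X, this contradicts the fact that K is a root.

Thus J has a non-inner vertex. On a potentially anterior path from it to X, let V be the last non-inner vertex, and shorten the remaining path to a chordless one. This path lies in B_{r−1}. It is potentially anterior in 𝒬 and ends in the root K, so it lies in K. Hence V ∈ F.

The vertex V receives an arrowhead in 𝒫. By Lemmas 2 and 6(b), it lies on no undirected edge of 𝒬, and the first edge of the path has no tail at its second vertex. The source extension at V therefore exists and directs this edge away from V. By propagation, V is an ancestor of X in the extension.

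Its new vertices E and E′ are marginally independent, but dependent given X. In every equivalent MAG, X is therefore a collider or a descendant of one. So X receives an arrowhead and lies on no undirected edge. The PAG of this extension cannot contain Z −∘ X, which contradicts agreement. ∎

### B.8 Proof of Theorem 5

Suppose that F ≠ ∅ at radius r. Then a plain path of 𝒬 inside a root block leads from T, or from a neighbor of T, to a non-inner vertex. By Lemma 2, its initial inner segment is a path in 𝒫 that reaches distance r − 2. This segment is collider-free, because an unshielded collider at an inner vertex would appear in 𝒬. Hence s ≥ r − 2.

At radius max{5, s + 3} the frontier is therefore empty, and there are no extensions. So LoBE stops at that radius or earlier. By Theorem 4(a), its output is correct.

The output depends only on the r-view at the final radius r, and LoBE is correct on all of 𝔖_c. Therefore ρ ≤ r.

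Finally, if r > 5, then some extension disagreed at radius r − 1. Theorem 4(b) gives ρ ≥ r − 1 − c, that is, r ≤ ρ + 1 + c. ∎
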